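# Channel Noise Is Not a Curator: The Limits of Coding and Artificial Noise in Private Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu and Simeone showed that channel noise suffices to make uncoded wireless gradient descent private, and that artificial noise does not improve their optimized guarantee under either orthogonal (OMA) or non-orthogonal multiple access (NOMA). This paper asks whether these conclusions survive when devices may use arbitrary interactive codes. We keep their loss assumptions and the concentrated differential privacy that their scheme provides, and allow any power and any number of blocks. Let $\kappa$ be the ratio of the smoothness and Polyak–Łojasiewicz constants, and let the dimension $d$ be at least of order $\ln^2\kappa$. With $K\ge2$ devices and sufficiently large data sets, the minimax optimality gap under OMA is $\Theta(K\kappa)$ times the centralized strongly convex rate. Under NOMA with privacy from Gaussian noise, the factor is $\Theta(\kappa)$. Uncoded transmission is therefore optimal up to a universal constant in both cases. However, NOMA devices that remember their own randomness can reduce the factor to $O(d\ln^2\kappa)$, at any signal-to-noise ratio. Artificial noise is thus worth at most a constant under OMA, but can improve the dependence on $\kappa$ from linear to polylogarithmic under NOMA.

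## I. Introduction

In wireless federated learning, the server sees the devices' transmissions only through a noisy channel. Liu and Simeone [1] used this noise to obtain differential privacy (DP). In their scheme, devices send uncoded gradients with a power that grows geometrically over the iterations. Their optimal design adds no artificial noise. Under NOMA and with enough power, it performs exactly like noisy gradient descent run by a trusted curator holding all the data.

These findings concern one algorithm, and we ask whether they are properties of the channel. Can a better code lower the price of privacy? Is channel noise as good as a curator? If not, can randomness at the devices make up the difference?

### A. Privacy From Channel Noise

Seif, Tandon and Li [2] showed that superposition amplifies the privacy provided by local noise. Koda et al. [3] and Liu and Simeone [1] replaced local noise by power control, and Liang et al. [4] treated multi-antenna servers. These works optimize prescribed transmission schemes. Reference [1] leaves a comparison with coded strategies open.

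### B. Private Optimization Under the Polyak–Łojasiewicz Inequality

Consider $D$ samples with gradients bounded by $\gamma$, and a concentrated DP budget $\rho$. For $\mu$-strongly convex losses, the centralized benchmark is

$$\mathcal E_0=\frac{d\gamma^2}{\mu D^2\rho}.\tag{1}$$

It becomes $K\mathcal E_0$ when each device must protect its own messages; see [5], [6] for the $(\epsilon,\delta)$ versions. Under the Polyak–Łojasiewicz (PL) inequality, the upper bounds in [1], [7], [8] carry an extra factor $\kappa$. The accompanying lower bounds come from convex problems and lack this factor, as noted in [7]. Oracle lower bounds for PL functions [9], [10] do not apply to devices that can encode their entire loss functions.

Our converse draws on several earlier ideas. Privacy was related to two-party communication in [11], and pointer chasing [12] was used for privacy separations in [13]. We use superadditivity of information as in [14]. Babichenko, Dobzinski and Nisan [15] proved that local search on a sum of two functions requires much communication, and our penalties adapt their vetoed vertices. A continuous counterpart appears in [16]. Our loss reveals one direction at a time, as in [17], and stores checkpoints in the manner of Bennett's pebbling [18].

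Two things are new. The first is a PL loss with $\Theta(\kappa)$ stages, each of which costs $\Theta(d)$ nats, in dimension as small as $O(\ln^2\kappa)$. The second is a proof that these costs add up even though most of the input can be leaked much more cheaply.

### C. Contributions and Organization

- **Uncoded OMA is order-optimal.** The minimax gap over all OMA protocols is $\Theta(K\kappa\mathcal E_0)$. Coding and artificial noise of any kind gain at most a constant.
- **Uncoded NOMA is order-optimal when privacy comes from Gaussian noise.** Over all such codes, the minimax gap is $\Theta(\kappa\mathcal E_0)$. Both converses are free of logarithmic losses and hold for $\kappa$ as large as $e^{c\sqrt d}$.
- **Remembered randomness separates the two access methods.** A general NOMA protocol attains $O(d\ln^2\kappa)\,\mathcal E_0$ by emulating a curator. Channel noise can therefore be worse than a curator by a factor of order $\kappa/\ln^4\kappa$.

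Section II gives the model. Sections III and IV treat OMA and NOMA, and Section V concludes. The longer proofs are in the Appendix.

## II. Models and Definitions

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $[N]=\{1,\dots,N\}$.

### A. Learning Protocol

Each of $K\ge2$ devices holds $n$ samples, and $D=Kn$. The global loss is

$$F(w)=\frac1D\sum_{\xi\in\mathcal D}f(w;\xi)+R(w),\qquad w\in\mathbb R^d.$$

The sample-wise loss $f$ and the regularizer $R$ are public. The regularizer is differentiable, strongly convex and minimized at the origin.

A protocol runs for any finite number of blocks. Its *transcript* $\Pi$ consists of the server's randomness and all received signals, and is available to the devices through an ideal downlink. The output $\hat w$ is a function of $\Pi$.

### B. Communication Model

Each block has $d$ real channel uses, noise $\mathcal N(0,N_0I)$, and a power limit $P>0$ per device. We consider three classes of protocols.

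1. **OMA.** In each block one device, chosen from the past transcript, transmits an arbitrary function of its data, the past transcript and its private randomness.
2. **NOMA.** All devices transmit such functions, and the server receives their noisy sum.
3. **Gaussian NOMA.** This is the subclass of NOMA in which each signal is a deterministic function of the local data and the past transcript, plus optional isotropic Gaussian noise. This noise is fresh, is never used again, and has a variance determined by the past transcript.

Private randomness is independent across devices. The NOMA transmissions of [1] are of the third kind. We take unit channel gains. The converses never use the power limit, so they also hold for any data-independent fading known to all nodes.

### C. Differential Privacy

As in [1], the server is curious and the devices are trusted.

**Definition 1 (Concentrated DP [19]).** A protocol is $\rho$-zCDP if, for all data sets differing in one sample and all $\alpha>1$, the order-$\alpha$ Rényi divergence between the laws of $\Pi$ is at most $\alpha\rho$.

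We use the following facts from [19]. Adding $\mathcal N(0,N_0I)$ to a signal of sensitivity $\Delta$ costs $\Delta^2/(2N_0)$, and costs add under adaptive composition. Pure $\epsilon$-DP implies $\epsilon^2/2$-zCDP. Under $\rho$-zCDP, changing $q$ samples changes the law of $\Pi$ by a Kullback–Leibler (KL) divergence of at most $\rho q^2$.

The privacy conditions in [1, Lemmas 1 and 3] are exactly this composition bound, with $\rho$ equal to their $\mathcal R_{\sf dp}(\epsilon,\delta)$.

### D. Assumptions on the Loss Functions

The assumptions are those of [1].

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (PL Inequality).** $F$ attains its minimum $F^*$, and $\|\nabla F(w)\|^2\ge2\mu[F(w)-F^*]$ for all $w$.

**Assumption 3 (Bounded Sample-Wise Gradient).** $\|\nabla f(w;\xi)\|\le\gamma$ for all $w$ and $\xi$.

Set $\kappa=L/\mu$, and call a data set *admissible* if Assumptions 1 and 2 hold. Privacy is required for all data sets. The minimax gap of a class of protocols is

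$$\sup_{f,R}\ \inf_{\rho\text{-zCDP protocols}}\ \sup_{\text{admissible }\mathcal D}\mathsf E[F(\hat w)-F^*].$$

We denote it by $\mathcal E_{\sf OMA}$, $\mathcal E_{\sf NOMA}$ and $\mathcal E_{\sf G}$ for the three classes. Let $\nu=K$ for OMA and $\nu=1$ for NOMA. The converses hold when, for a sufficiently large $C$,

$$\kappa\ge C,\qquad d\ge C\ln^2\kappa,\qquad \nu\rho\le\kappa d/C,\qquad D\ge\kappa\sqrt{\nu d/\rho}.\tag{2}$$

## III. Orthogonal Multiple Access

We first show that a private protocol cannot win a certain search game. We then encode the game in a loss function and compare the result with uncoded transmission.

### A. Differential Privacy Analysis

A *two-party protocol* begins with public randomness and has finitely many steps. In each step one party, determined by the past, emits a message. The conditional density of this message is positive and depends only on the past and on that party's input. The collection of a party's densities is its *strategy*.

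**Lemma 1 (Divergence Bound for OMA).** For any division of the devices into two teams, a $\rho$-zCDP OMA protocol is a two-party protocol. Changing $q_k$ samples at each device $k$ changes the law of $\Pi$ by a KL divergence of at most $\rho\sum_kq_k^2$.

*Proof:* After integrating out the independent private randomness, the density of each partial transcript is a product of one factor per device. This gives the first claim. The KL divergence is then a sum over $k$, whose $k$-th term is the divergence caused by changing device $k$ alone. ∎

The *relay game* has parameters $m$ (odd), $N$ and $M$. Set $u_0=1$, and draw a *path* of independent uniform variables $v_j\in[M]$, $u_j\in[N]$ and $c_j\in[N^2]$, for $j\in[m]$. The parties hold the tables

$$\text{A: }\ U_j:[N]\to[M],\ \ a_j:[N]\to[N^2];\qquad\text{B: }\ V_j:[M]\to[N],\ \ b_j:[N]\to[N^2].$$

All entries are independent and uniform, except for the planted entries

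$$U_j(u_{j-1})=v_j,\qquad V_j(v_j)=u_j,\qquad a_j(u_j)=b_j(u_j)=c_j.\tag{3}$$

The goal is to find $u_{j^*}$, where $j^*=(m+1)/2$. The tables are *consistent* if (3) holds and each pair $a_j,b_j$ agrees only at $u_j$. This fails with probability at most $m/N$.

**Lemma 2 (Cost of the Relay Game).** Let $J\ge1$, $N\ge10^6m^2J$ and $M\ge N^{12}$. Suppose that a two-party protocol satisfies the following for all tables.

1. Replacing one party's tables changes the law of $\Pi$ by a KL divergence of at most $J$.
2. A has a reference strategy, depending on $a$ but not on $U$, such that the true law of $\Pi$ has KL divergence at most $J_0$ relative to its law under that strategy.

Then every estimate $\hat u(\Pi)$ satisfies

$$\Pr(\hat u=u_{j^*})\le\frac{8(J_0+1)}{m\ln M}+\frac1{10}.$$

*Proof:* See Appendix A.

To advance by one link, A must describe $v_j$ well enough for B to look it up. The tags $a_j,b_j$ let the parties check a guess, but there are too many of them to search. The budget $J$ may be far larger than $m\ln M$. This matters because the steep parts of our loss are repeated in many samples and are therefore weakly protected.

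### B. A Hard Loss Function

**Lemma 3 (Embedding the Game).** Let $\ell$ be a sufficiently large even integer, $m=3(2^{\ell/2}-1)$ and $M=\lceil e^{d/256}\rceil$. Assume that $\lfloor d/(2\ell)\rfloor\ge128\ln(mN^3)$. There are a universal constant $C_0$, a positive definite quadratic form $Q$ on $\mathbb R^d$, and a map $\hat u:\mathbb R^d\to[N]$ with the following properties.

For all tables there are $C^2$ functions $H_U$, $H_a$ and $H_B$, depending only on $U$, $a$ and $(V,b)$ respectively, with

$$\|\nabla H_U\|\le C_0,\qquad\|\nabla H_a\|,\ \|\nabla H_B\|\le C_0\sqrt m.\tag{4}$$

For consistent tables, $H=Q+H_U+H_a+H_B$ is $C_0$-smooth, attains its minimum $H^*$, and has PL constant $1/(C_0m)$. Moreover, $H(x)-H^*\ge m/4$ whenever $\hat u(x)\ne u_{j^*}$.

*Proof:* See Appendix B.

The model vector acts as a counter with $O(\ln m)$ short registers that store checkpoints $u_j$. One further register takes at least half of the coordinates and carries each $v_j$ in turn. Reusing it is what makes every link cost order $d$.

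### C. Optimality of Uncoded Transmission

Suppose that, at iteration $t$, each device sends its sum of sample gradients scaled by $\alpha^{(t)}$. The server adds $\nabla R$ to its gradient estimate and takes a step of size $1/L$, starting from the origin. The initial gap is at most $\gamma^2/(2\mu)$. By [1, Lemmas 2 and 4], the expected gap after $T$ iterations is at most

$$\Big(1-\frac1\kappa\Big)^T\frac{\gamma^2}{2\mu}+\frac{\nu dN_0}{2LD^2}\sum_{t=1}^T\frac{(1-1/\kappa)^{T-t}}{(\alpha^{(t)})^2}.\tag{5}$$

Use the geometric allocation of [1], in the form

$$(\alpha^{(t)})^2=\frac{\rho N_0}{4\kappa\gamma^2}\Big(1-\frac1\kappa\Big)^{(T-t)/2}.$$

Since $\sum_{s\ge0}(1-1/\kappa)^{s/2}\le2\kappa$, the scheme is $\rho$-zCDP and the second term of (5) is at most $4\nu\kappa\mathcal E_0$. The first term vanishes as $T\to\infty$. A transmission that would exceed the power limit can be spread over several blocks by repetition.

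**Theorem 1.** Under (2) with $\nu=K$,

$$cK\kappa\,\mathcal E_0\le\mathcal E_{\sf OMA}\le4K\kappa\,\mathcal E_0.$$

*Proof:* The upper bound was just shown. For the lower bound, see Appendix C.

Theorem 1 also limits the range in which privacy can be free. Put $\mathsf{SNR}=P/(dN_0)$ and bound local gradients by $\gamma$. The condition for free privacy in [1] then reads $\mathsf{SNR}<n^2\rho/(2Td)$. At full power, (5) tends to $\nu\gamma^2/(2\mu K^2\mathsf{SNR})$. No private code comes within a constant factor of this value unless $\mathsf{SNR}=O(n^2\rho/(\kappa d))$. This is the threshold of [1] with $T$ replaced by $\kappa$.

## IV. Non-Orthogonal Multiple Access

### A. Differential Privacy Analysis

The density of a NOMA transcript does not factor across devices. Gaussian noise, however, can be divided between two teams.

**Lemma 4 (Divergence Bound for Gaussian NOMA).** For any division of the devices into two teams, the transcript of a $\rho$-zCDP Gaussian NOMA protocol can be generated as a function of a two-party transcript. Changing $q$ samples of one team changes the law of the latter by a KL divergence of at most $2\rho q^2$.

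*Proof:* In a block with total noise variance $\sigma^2$, let each team in turn emit the sum of its deterministic signals plus independent $\mathcal N(0,\frac12\sigma^2I)$ noise. The sum of the two messages has the law of the received block.

Let $\Delta$ be the change in the team's deterministic signal. By the chain rule, the divergence is $\mathsf E\sum\|\Delta\|^2/\sigma^2$ for the new transcript and $\mathsf E\sum\|\Delta\|^2/(2\sigma^2)$ for the original one, where the sums run over blocks. The latter is at most $\rho q^2$. ∎

### B. Optimality of Uncoded Transmission

**Theorem 2.** Under (2) with $\nu=1$,

$$c\kappa\,\mathcal E_0\le\mathcal E_{\sf G}\le4\kappa\,\mathcal E_0.$$

*Proof:* The upper bound follows from (5). For the lower bound, see Appendix C.

As long as privacy comes from Gaussian noise, NOMA therefore gains a factor $\Theta(K)$ over OMA, with or without coding.

### C. Remembered Artificial Noise

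Lemma 4 fails if a device remembers what it sent. The device can then subtract its own signal from the broadcast sum and learn something that the server does not know.

**Theorem 3.** For all $\kappa\ge2$, all $P,\rho>0$ and all $d,K,n$,

$$\mathcal E_{\sf NOMA}\le C\min\{\kappa,\ d\ln^2\kappa\}\,\mathcal E_0.$$

Consequently, under (2), $\mathcal E_{\sf G}/\mathcal E_{\sf NOMA}\ge c\kappa/(d\ln^2\kappa)$.

*Proof:* See Appendix D.

The protocol combines known tools: key agreement from indistinguishable transmissions [20], and the exponential mechanism [21], which has also been used to find small gradients privately [22]. It needs no secret shared in advance, and a curator attains the same bound. Its interest lies in the comparison with the converses. For $d=\lceil C\ln^2\kappa\rceil$, the minimax gaps in units of $\mathcal E_0$ are as follows.

| Randomness at the devices | OMA | NOMA |
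|---|---|---|
| None, or Gaussian noise used once | $\Theta(K\kappa)$ | $\Theta(\kappa)$ |
| Arbitrary | $\Theta(K\kappa)$ | $O(\ln^4\kappa)$ |

## V. Conclusions

Uncoded transmission with geometric power control is order-optimal under OMA, and also under NOMA when privacy comes from Gaussian noise. Yet channel noise can fall far short of a curator. Superposition and remembered randomness together overcome this shortfall, while neither does alone.

The results have three limits. First, the converses concern zCDP, and do not cover protocols that satisfy only a single $(\epsilon,\delta)$ constraint. Second, the hard samples have long descriptions, and only their average loss is $L$-smooth. This is allowed in [1], but not under the sample-wise smoothness assumed in [7], [8]. Third, the protocol of Theorem 3 uses exponentially many blocks in $d$, and we do not claim that its bound is tight. Whether polynomially many blocks suffice is open.

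## Appendix

### A. Proof of Lemma 2

Let $\Pi_t$ be the transcript after $t$ steps. Given the tables and the public randomness, its density is $\pi^A_t\pi^B_t$, where each factor collects the steps of one party. Let $\pi^0_t$ be the factor of the reference strategy, and set $\mathcal L_t=\ln(\pi^A_t/\pi^0_t)$.

Let $\mathbb P$ be the joint law of the path, tables and transcript. To *free* a table means to draw it uniformly and independently of the path and the other tables, before running the protocol. Let $\mathbb P_j$ be the law with $V_j$ freed. Define

$$\Lambda^A_j(t)=\frac{\mathsf E[\pi^A_t\mid U_j(u_{j-1})=v_j]}{\mathsf E[\pi^A_t]},\qquad\Lambda^B_j(t,v)=\frac{\mathsf E[\pi^B_t\mid V_j(v)=u_j]}{\mathsf E[\pi^B_t]}.$$

These expectations average only over a uniform $U_j$ and a uniform $V_j$, respectively, with everything else held fixed.

Let $\sigma_j$ be the first $t$ with $\Lambda^A_j(t)>2$, and $\tau_j$ the first $t$ with $\Lambda^B_j(t,v_j)>2$. They are infinite if there is no such $t$. Set $\tau_0=0$. On the path, the tables other than $V_j$, and $\Pi_t$, we have

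$$d\mathbb P/d\mathbb P_j=\Lambda^B_j(t,v_j).\tag{6}$$

*1) Reading random entries.* Put $\eta=\sqrt{J/(2N)}$. Let $\Xi$ be an array of independent entries. Suppose that each row has at least $N$ entries, all uniform on one alphabet, and that $I(\Xi;O)\le J$. Choose one position per row, uniformly and independently of everything else. Then the positions and their entries are, within total variation (TV) $\eta$, uniform and independent of $O$.

To see this, expand $I(\Xi;O)$ entry by entry with the chain rule. By independence, the information in $O$ about any subset of entries is at most the sum of the corresponding terms. This sum has mean at most $J/N$, and Pinsker's inequality gives the claim. In each use below, $I(\Xi;O)\le J$ follows from hypothesis 1 and convexity, after conditioning on the other, independent tables.

*2) The path beyond a cut is hidden.* Under $\mathbb P_j$, write

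$$Z=(u_j,c_j,v_{j+1},\dots,u_m,c_m),\qquad X=(a_{\ge j},U_{>j}),\qquad Y=(b_{\ge j},V_{>j}).$$

These are independent of the remaining path variables and tables, on which we condition. Let $\mathbb Q_A$, $\mathbb Q_B$ and $\mathbb Q_0$ be obtained from $\mathbb P_j$ by freeing $Y$, $X$ and both, respectively. Under all three, $X$ and $Y$ are independent and uniform, so $\Pi$ has the same law.

Under $\mathbb Q_A$, the vector $Z$ is obtained by reading the rows $(a_{j'},U_{j'+1})$ at independent uniform positions $u_{j'}$, the last row being $a_m$ alone. By step 1, $\mathbb Q_A$ and $\mathbb Q_0$ are within TV $\eta$ on $(Z,\Pi)$.

Under $\mathbb Q_B$, the vector $Z$ is obtained by drawing $u_j$ and the $v_{j'}$ uniformly, reading the tables $V_{j'}$, and then reading the tables $b_{j'}$. Apply step 1 first with $O=(b,\Pi)$ and then with $O=\Pi$. This shows that $\mathbb Q_B$ and $\mathbb Q_0$ are within TV $2\eta$ on $(Z,\Pi)$.

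Let $R_A$ and $R_B$ be the corresponding densities of $(Z,\Pi)$ with respect to $\mathbb Q_0$. Because the transcript density factors, $R_B$ is also the density of $\mathbb P_j$ with respect to $\mathbb Q_A$ on $(X,Z,\Pi)$. On these variables,

$$\mathrm{TV}(\mathbb P_j,\mathbb Q_A)=\mathsf E_{\mathbb Q_0}[R_A(1-R_B)_+]\le\mathsf E_{\mathbb Q_0}[(R_A-1)_++(1-R_B)_+]\le3\eta.\tag{7}$$

Under $\mathbb Q_A$, the index $u_j$ is independent of $\Pi$. Thus (6) and (7) give

$$\mathbb P(\tau_j=\infty,\ \hat u=u_j)\le2(3\eta+1/N).\tag{8}$$

*3) The links are followed in order.* Let $j<m$. Modify $\mathbb Q_A$ by replacing $v_{j+1}=U_{j+1}(u_j)$ with an independent uniform variable, and call the result $\mathbb Q'$. Consider the variables $u_j$, $v_{j+1}$, $\Pi_t$ and the tables other than $U_{j+1}$. On them, $d\mathbb Q_A/d\mathbb Q'=\Lambda^A_{j+1}(t)$, and the two laws are within TV $\eta$ by step 1.

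Stopping at $\sigma_{j+1}$ gives $\mathbb Q'(\sigma_{j+1}<\infty)\le\frac12\mathbb Q_A(\sigma_{j+1}<\infty)$. Hence $\mathbb Q_A(\sigma_{j+1}<\infty)\le2\eta$, and $\mathbb P_j(\sigma_{j+1}<\infty)\le5\eta$ by (7).

A finite $\sigma_{j+1}$ is a step of A and a finite $\tau_j$ is a step of B, so they differ. Applying (6) at time $\sigma_{j+1}$ yields

$$\mathbb P(\sigma_{j+1}<\infty,\ \sigma_{j+1}\le\tau_j)\le10\eta.\tag{9}$$

*4) Each link is costly.* With $t'=\min\{\tau_{j-1},\tau_j\}$, define

$$E_j=\{\tau_j<\infty,\ \ \Lambda^A_j(t')\le2,\ \ \mathcal L_{\tau_j}-\mathcal L_{t'}\le\tfrac14\ln M\}.$$

Since $\mathbb P\le N\mathbb P_j$ on all variables, it suffices to work under $\mathbb P_j$. Let $\mathcal W_t$ be the set of $v$ for which $\Lambda^B_j(\cdot,v)$ has exceeded 2 by step $t$, and let $\mathcal W$ be its final value.

Given the path and the other tables, $\Lambda^B_j(t,v)/N$ is the posterior probability that $V_j(v)=u_j$. Its binary KL divergence from $1/N$ is a submartingale, whose final mean is at most the information in $\Pi$ about $V_j(v)$. This divergence is at least $1/(3N)$ when the posterior exceeds $2/N$. Doob's inequality and superadditivity over $v$ give $\mathsf E|\mathcal W|\le3NJ$. Therefore

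$$\mathbb P_j(|\mathcal W|>\sqrt M)\le3NJ/\sqrt M.$$

Now condition on all path variables and tables except $(v_j,U_j)$. Then $v_j$ is uniform, $\tau_{j-1}$ is a stopping time of the transcript, and $\mathcal W_t$ is a function of $\Pi_t$. Let $\bar\pi_t$ be the average of $\pi^A_t$ over a uniform $U_j$.

Define a law $\mathbb H$ in which B behaves as usual, while A uses the conditional densities $\bar\pi_t/\bar\pi_{t-1}$ through step $\tau_{j-1}$ and the reference strategy afterwards. Under $\mathbb H$, the variable $v_j$ is uniform and independent of $\Pi$.

On $E_j\cap\{\tau_j=t\}$ we have $\pi^A_t\le M^{1/4}\pi^A_{t'}\pi^0_t/\pi^0_{t'}$. Average over $U_j$ given $v_j$, and use $\Lambda^A_j(t')\le2$. The density of $\Pi_t$, restricted to this event, is then at most

$$2M^{1/4}\,\bar\pi_{t'}\,\frac{\pi^0_t}{\pi^0_{t'}}\,\pi^B_t.$$

This is $2M^{1/4}$ times the density under $\mathbb H$. Summing over $t$ gives

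$$\mathbb P_j(E_j,\ |\mathcal W_{\tau_j}|\le\sqrt M)\le2M^{1/4}\,\mathbb H(\tau_j<\infty,\ |\mathcal W_{\tau_j}|\le\sqrt M)\le2M^{-1/4}.$$

The last inequality holds because the sets $\mathcal W_t$ are nested, so at most $\sqrt M$ values of $v_j$ qualify for each transcript. Altogether,

$$\mathbb P(E_j)\le3N^2JM^{-1/2}+2NM^{-1/4}\le5/N^2.\tag{10}$$

*5) Adding the costs.* Exclude the event (8) for $j=j^*$, the events (9) for $1\le j<j^*$, and the events $E_j$ for $j\le j^*$. Their total probability is below $1/10$.

On the remaining outcomes, $\Lambda^A_j(t)\le2$ for all $t\le\tau_{j-1}$ and $j\le j^*$. Hence $\tau_j<\infty$ implies both $\tau_{j-1}<\tau_j$ and $\mathcal L_{\tau_j}-\mathcal L_{\tau_{j-1}}>\frac14\ln M$. A correct estimate requires $\tau_{j^*}<\infty$, and therefore

$$\max_t\mathcal L_t\ge x:=\tfrac18m\ln M.$$

For fixed tables, $e^{\mathcal L_t}$ is a mean-one martingale under the reference strategy, so this event then has probability at most $e^{-x}$. By data processing and hypothesis 2, its true probability is at most $(J_0+\ln2)/x$. ∎

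### B. Proof of Lemma 3

*1) The tree.* Let $\mathcal T_0$ be a leaf. The tree $\mathcal T_i$ has a root of *level* $i$ and left subtree $\mathcal T_{i-1}$. Its right subtree is $\mathcal T_{i-1}$ for even $i$ and a leaf for odd $i$.

The tree $\mathcal T_\ell$ has $m$ internal nodes, called simply nodes, and $m+1$ leaves. Number both from left to right, so that node $j$ lies between leaves $j$ and $j+1$. It is an ancestor of both, and the root is node $j^*$. Let $i(j)$ be the level of node $j$, and put $r_i=2^{i/4}$. Leaf $j\le m$ has *scale* $r_{i(j)}$, and leaf $m+1$ has scale $r_\ell$.

Every node other than the root is a left child, or is the right child of a left child or of the root. Hence all leaves below a node of level $i$ have scale at most $2^{1/2}r_i$. The subtree of that node has at most $2^{\lceil(i-i')/2\rceil}$ nodes of level $i'$, so the sum of $r_{i(j)}$ over its nodes is at most $Cr_i^2$. Also, $r_\ell^2\le m\le3r_\ell^2$.

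*2) Registers and codes.* Write $x=(x_0,\dots,x_\ell)$, where $x_i$ has dimension $\lfloor d/(2\ell)\rfloor$ for $i\ge1$. Put $z_i=x_i/r_i$.

In dimension $d'$, greedy selection of sign vectors and Hoeffding's inequality give at least $e^{d'/128}$ unit vectors with pairwise inner products at most $1/8$. Take such a code $\{e_v\}_{v\in[M]}$ in register 0. In register $i$, take such a code with distinct words $e_{j,u,c}$, where $i(j)=i$, $u\in[N]$ and $c\in[N^2]$. Let $\mathcal C_j$ be the set of words of node $j$.

For a word $e$, define

$$s_e(z)=4\langle z,e\rangle-3\|z\|.$$

This function is concave, positively homogeneous and 7-Lipschitz, with $s_e(z)\le\|z\|$ and $s_e(20e)=20$. The *cones* $\{s_e>0\}$ of one code are disjoint, since a common point would force $\|e+e'\|>3/2$.

Fix three $C^2$ functions on $\mathbb R$ whose derivatives have compact support:

- $\phi$ is nondecreasing, equals 0 on $(-\infty,17]$, and equals 1 on $[18,\infty)$.
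- $\chi$ vanishes on $(-\infty,16]$, is concave on $[17,\infty)$, and is constant on $[22,\infty)$. It satisfies $0\le\chi'\le1$, with $\chi'=1$ on $[17,21]$.
- $\omega$ satisfies $-20\le\omega'\le0$, with $\omega'=-20$ on $[-20,20]$.

Then $\phi'\le C\chi'$. Write $\phi_e=\phi\circ s_e$ and $\chi_e=\chi\circ s_e$. These functions and their first two derivatives are bounded by universal constants. Finally, let $\psi(y)=\sqrt{1+\|y\|^2}$.

*3) The function.* We take $C_1=250$, and then choose $C_2,C_3,C_4\ge1$ sufficiently large, in this order. Set $h_1=0$ and $h_{j+1}=h_j+C_3r_{i(j)}$. Leaf $j\le m$, with scale $r$ and $y=x_0/r$, has value

$$-h_j+C_2r\,\psi(y-20e_{U_j(u)})+r\sum_{v\in[M]}\phi_{e_v}(y)\,\omega\big(\langle z_{i(j)},e_{j,V_j(v),b_j(V_j(v))}\rangle\big).\tag{11}$$

Here the *label* $u$ is the index of the word $e_{j-1,u,c}$ whose cone contains $z_{i(j-1)}$. It equals 1 if there is no such word or if $j=1$. Leaf $m+1$ has value $-h_{m+1}+C_2r_\ell\psi(x_0/r_\ell)$.

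A node $j$ of level $i$, whose left and right children have values $\Phi_j^-$ and $\Phi_j^+$, has value

$$\Phi_j=(1-p_j)\Phi_j^-+p_j\Phi_j^+-C_1r_i\sum_{e\in\mathcal C_j}\chi_e(z_i),\qquad p_j=\sum_{e\in\mathcal C_j}\phi_e(z_i)\in[0,1].\tag{12}$$

For $e=e_{j,u,c}$, let $n_e=\mathbf 1[c\ne a_j(u)]+\mathbf 1[c\ne b_j(u)]$. Define

$$Q=\frac{\|x_0\|^2}{2m}+\sum_{i=1}^\ell\frac{\|x_i\|^2}{2r_i},\qquad H=Q+\Phi_{j^*}+C_4\sum_j\sum_{e\in\mathcal C_j}n_e\,r_{i(j)}^2\,\chi_e(z_{i(j)}).$$

The last sum is the *penalty*. The *weight* of a node or leaf is the product of the factors $p$ and $1-p$ leading to it from the root. Let $W_j$ be the weight of node $j$.

For $j>1$, the weight of leaf $j$ contains the factor $p_{j-1}$, which vanishes near every point where the label changes. Thus $H$ is $C^2$, and labels can be treated as constants when differentiating.

*4) Derivative bounds.* This step holds for all tables. Each child of a level-$i$ node has value $C_2\|x_0\|-\bar h+O(r_i)$, where $\bar h$ is a convex combination of the numbers $h_{j'}$ of its leaves. The implied constant does not depend on $C_3$. For large $C_3$, therefore,

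$$0\le G_j:=\Phi_j^--\Phi_j^+\le Cr_{i(j)}^2.\tag{13}$$

Differentiate along a unit vector whose component in register $i$ has norm $\delta_i$. Leaves have bounded first and second derivatives. By (12) and (13), first derivatives at level $i$ are at most $C(1+\sum_{1\le i'\le i}r_{i'}\delta_{i'})$ in absolute value.

The second derivative at level $i$ is a convex combination of those of the children, plus a term bounded by

$$C\frac{\delta_i}{r_i}\Big(1+\sum_{1\le i'\le i}r_{i'}\delta_{i'}\Big).$$

These terms sum to $O(1)$, because $r_{i'}/r_i=2^{-(i-i')/4}$ and $\sum\delta_i^2\le1$. The penalty and $Q$ have bounded block-diagonal Hessians. Hence $H$ is $O(1)$-smooth, and $\Phi_{j^*}$ and both parts of the penalty have gradients $O(\sqrt m)$.

Let $H_U$ be the weighted sum of the $\psi$ terms of all leaves. Let $H_a$ be the part of the penalty involving $a$, and let $H_B=H-Q-H_U-H_a$. These have the stated dependence on the tables. To prove (4), it remains to bound $\nabla H_U$.

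Its component in register 0 has norm at most $C_2$. For $H_U$, the analogue of $G_j$ is $O(r_{i(j)})$. Moreover, $\phi'^2\le C\phi(1-\phi)$, because $\phi$ and $1-\phi$ are nonnegative with bounded second derivatives. The other components thus have total squared norm at most $C\sum_jW_j^2p_j(1-p_j)$. The term $2W_j^2p_j(1-p_j)$ equals the squared weight of node $j$ minus those of its children. The sum telescopes and is at most $1/2$.

*5) The gradient in one register.* From now on the tables are consistent. Call $\theta_j=e_{j,u_j,c_j}$ *true* and the other words of $\mathcal C_j$ *false*. Then $n_e=0$ exactly for true words.

Let $i\ge1$ and $z=z_i$. If $z$ is in the cone of $e\in\mathcal C_j$ and $s=s_e(z)$, then

$$\nabla_{x_i}H=z+\zeta+\Big[n_eC_4r_i\chi'(s)-W_j\Big(\frac{G_j}{r_i}\phi'(s)+C_1\chi'(s)\Big)\Big]\nabla s_e(z).\tag{14}$$

Here $\zeta$ comes from the $\omega$ terms, and $\|\zeta\|\le20$. The bracket is absent if $z$ is in no cone.

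By (13), for large $C_4$ the bracket is at least $25\chi'(s)$ for false words. If $z\ne0$ is in no true cone and $\hat z=z/\|z\|$, homogeneity gives

$$\langle\nabla_{x_i}H,\hat z\rangle\ge\|z\|+\langle\zeta,\hat z\rangle+25\chi'(s)s/\|z\|,\tag{15}$$

where the last term is zero outside the cones.

If $z$ is in the cone of $\theta_j$, put $\Delta=20\theta_j-z$. Concavity gives $\langle\nabla s_{\theta_j}(z),\Delta\rangle\ge20-s$. Since $G_j\ge0$,

$$\langle\nabla_{x_i}H,\Delta\rangle\le-\|\Delta\|^2+40\|\Delta\|-W_jC_1\chi'(s)(20-s).\tag{16}$$

*6) Points with a small gradient.* Suppose that $\|\nabla H(x)\|<1/5$. No false word has $s_e\ge17$. Indeed, the right side of (15) would be at least 1 if $\|z\|\ge21$, and at least $17-20+25\cdot17/21>1$ otherwise.

Now walk down from the root. At a node with $W_j=1$, we cannot have $s_{\theta_j}\in[17,18]$. Otherwise $\Delta\ne0$, and the right side of (16) is at most $-\|\Delta\|^2+40\|\Delta\|-500\le-\|\Delta\|$. Thus $p_j$ is identically 0 or identically 1 near $x$, the latter exactly when $s_{\theta_j}>18$. The walk ends at a leaf $j$ whose weight is identically 1 near $x$.

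Suppose that $j\le m$. If $j>1$, the walk turned right at node $j-1$. In either case the label is $u_{j-1}$, so $U_j(u)=v_j$. With $y'=y-20e_{v_j}$, we have

$$\nabla_{x_0}H=(r/m)y'+C_2y'/\psi(y')+O(1),$$

where the constant does not depend on $C_2$. For large $C_2$, this forces $\|y'\|\le1/4$, and hence $\phi_{e_{v_j}}(y)=1$. By (3), in register $i=i(j)$ we then have $\zeta=\omega'(\langle z,\theta_j\rangle)\theta_j$.

The walk turned left at node $j$, so $s_{\theta_j}(z)<17$. Hence $\Delta=20\theta_j-z$ has norm at least $3/7$. There are two cases.

- Some false word has $s_e(z)>16$. Then $\|z\|>16$ and $\langle\theta_j,\hat z\rangle\le3/4$. The right side of (15) is at least $16-15=1$.
- No false word does. Other nodes of this level have weight zero, so the last term of (14) can come only from $\theta_j$, and it has a nonpositive inner product with $\Delta$. Therefore
$$\langle\nabla_{x_i}H,\Delta\rangle\le-\|\Delta\|^2+(20+\omega')(20-\langle z,\theta_j\rangle)\le-\|\Delta\|^2/2.$$
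For the last step, the product is nonpositive if $\langle z,\theta_j\rangle\ge-20$. Otherwise $\|\Delta\|\ge40$, and the product is at most $20\|\Delta\|$. The gradient thus has norm at least $3/14$.

Both cases contradict $\|\nabla H\|<1/5$. Hence $j=m+1$, and the walk passed only through nodes $j^*$ and $m$.

In registers $1\le i\le\ell-2$, all node weights and $\zeta$ now vanish, so (14) gives $\|z_i\|\le\|\nabla H\|$. Therefore $x$ lies in the convex set

$$\Omega=\{s_{\theta_{j^*}}(z_\ell)\ge18,\ \ s_{\theta_m}(z_{\ell-1})\ge18,\ \ \|z_i\|\le1\text{ for }1\le i\le\ell-2\}.$$

On $\Omega$, the function $H-Q$ is the value of the last leaf minus two concave $\chi$ terms. Thus $H$ is $1/m$-strongly convex there. Since $H$ is coercive, it has a minimizer, which has zero gradient and so lies in $\Omega$. It follows that $H(x)-H^*\le\frac m2\|\nabla H(x)\|^2$.

*7) All other points.* At every $x$, (15) and (16) give $\|z_i\|\le\|\nabla H\|+C$. Also, $\nabla_{x_0}H=x_0/m+O(1)$. Since $H=Q+C_2\|x_0\|+O(m)$, we obtain

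$$H(x)-H^*\le Cm(1+\|\nabla H(x)\|^2).$$

This proves the PL inequality when $\|\nabla H\|\ge1/5$.

*8) Decoding.* Let $\hat u(x)$ be the index $u$ of the word $e_{j^*,u,c}$ whose cone contains $z_\ell$, or 1 if there is none. Suppose that $\hat u(x)\ne u_{j^*}$. Then $p_{j^*}$ can be positive only through a false word, whose penalty is at least $p_{j^*}G_{j^*}$ for large $C_4$. Hence $H(x)\ge-h_{j^*}-Cr_\ell$.

Setting $z_\ell=20\theta_{j^*}$, $z_{\ell-1}=20\theta_m$ and all other registers to zero shows that $H^*\le-h_{m+1}+Cr_\ell$. The gap is at least $m/2-C\sqrt m$, which exceeds $m/4$ for large $\ell$. ∎

### C. Proof of the Lower Bounds in Theorems 1 and 2

Take the largest even $\ell$ with $m\le\kappa/C_0^2$, so that $m\ge c\kappa$. We may assume $C_0\ge1$. Set

$$J=m^2d,\qquad N=10^6m^4d,\qquad q=\big\lfloor\sqrt{10^{-5}\nu md/\rho}\big\rfloor,\qquad q'=q\lceil\sqrt m\rceil.$$

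By (2), the size requirements of Lemmas 2 and 3 hold, $q\ge\nu$, and $q+q'\le D/6$.

Put $g=q\gamma/(C_0D)$ and $S=C_0g/L$. The sample space contains a null sample with zero loss. For every choice of tables, it also contains samples $\xi_U$, $\xi_a$ and $\xi_B$, with respective losses

$$\frac{\gamma S}{C_0}H_U(w/S),\qquad\frac{\gamma S}{C_0\lceil\sqrt m\rceil}H_a(w/S),\qquad\frac{\gamma S}{C_0\lceil\sqrt m\rceil}H_B(w/S).$$

Assumption 3 follows from (4). Let $R(w)=gS\,Q(w/S)$.

Team A consists of $K'=\lfloor K/2\rfloor$ devices and holds $q$ copies of $\xi_U$ and $q'$ copies of $\xi_a$. Team B consists of the other devices and holds $q'$ copies of $\xi_B$. The positions of the copies are fixed, and all other samples are null. Under OMA, each group of copies is spread as evenly as possible over $K'$ devices. They fit because $2(q+q')/K'\le n$.

The global loss is $F(w)=gS\,H(w/S)$. For consistent tables, it is $L$-smooth and has PL constant $L/(C_0^2m)\ge\mu$. The data set is then admissible.

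Changing groups with a total of $h$ copies in one team costs a KL divergence of at most $6\rho h^2/\nu$. For Gaussian NOMA, this follows from Lemma 4. For OMA, it follows from Lemma 1, since $\max_kq_k\le2h/K'\le6h/K$.

As the reference strategy, take A's strategy when the copies of $\xi_U$ are replaced by null samples. The hypotheses of Lemma 2 then hold with $J_0=6\cdot10^{-5}md$, because $6\rho(q+q')^2/\nu\le9mJ_0\le J$.

Since $\ln M\ge d/256$, the estimate $\hat u(\hat w/S)$ is correct with probability at most $2/5$. With probability at least $1/2$, the tables are consistent and the estimate is wrong. By Lemma 3, some admissible data set has expected gap at least

$$\frac{gSm}8=\frac{q^2\gamma^2m}{8C_0LD^2}\ge c\,\nu\kappa\,\mathcal E_0.\qquad∎$$

### D. Proof of Theorem 3

The bound $4\kappa\mathcal E_0$ follows from (5). For the other bound, we describe a curator and then emulate it.

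*1) The curator.* Every minimizer satisfies $\|\nabla R\|\le\gamma$, so all minimizers lie in a known ball $\mathcal B$. Set $\beta=D\sqrt\rho/(6\gamma)$ and $g_0=d/\beta$. Let $\mathcal G$ be a maximal $g_0/L$-separated subset of $\mathcal B$.

Each device rounds its sum of sample gradients at every point of $\mathcal G$ and records the results in a binary string of fixed length. The rounding is fine enough that the strings determine an estimate $\hat g(w)$ of $g(w)=\|\nabla F(w)\|$ with error at most $\min\{g_0,\gamma/(2D)\}$.

The curator samples $\hat w\in\mathcal G$ with probability proportional to $e^{-\beta\hat g(w)}$. Changing one sample changes $\hat g$ by at most $3\gamma/D$, so this mechanism is $\sqrt\rho$-DP.

For admissible data, the PL inequality implies that $F(w)-F^*\ge\frac\mu2\operatorname{dist}(w,\arg\min F)^2$ [23]. Thus every $w$ is within $g(w)/\mu$ of a minimizer. Let $\mathcal G_j=\{w\in\mathcal G:g(w)\le jg_0\}$. By smoothness, every minimizer is within $g_0/L$ of $\mathcal G_1$. So every point of $\mathcal G_j$ is within $(j\kappa+1)g_0/L$ of $\mathcal G_1$.

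Comparing volumes gives $|\mathcal G_j|\le(5j\kappa)^d|\mathcal G_1|$. The normalizing constant is at least $|\mathcal G_1|e^{-2d}$. Therefore

$$\mathsf E\,e^{\beta g(\hat w)/2}\le e^{3d}\sum_{j\ge1}(5j\kappa)^de^{-(j-1)d/2}\le(C\kappa)^d.$$

Markov's inequality gives $\mathsf E[g(\hat w)^2]\le C(d\ln\kappa)^2/\beta^2$. By the PL inequality, the expected gap is at most $Cd\ln^2\kappa\cdot\mathcal E_0$.

*2) Pooling the strings.* We identify bits with signs. By repetition, a sign can be sent with an arbitrarily large amplitude $A$ relative to unit noise. Below, $o(1)$ refers to $A\to\infty$, uniformly over data sets and observations.

To make a key bit, devices 1 and $k$ draw independent uniform signs $s,s'$ and transmit them simultaneously. The server's sufficient statistic is $y=A(s+s')+\mathcal N(0,1)$. The attempt is kept if $|y|\le A/2$. In that case, the pairs $(+,-)$ and $(-,+)$ have equal likelihood, and each other pair has at most $e^{-A^2}$ times that likelihood. The devices make a fixed large number of attempts, and stop if too few are kept.

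Each device $k\ge2$ then multiplies each bit of its string by a fresh kept sign $s'$ and transmits the result while the others are silent. The protocol stops if any received value has magnitude below $A/2$. Otherwise, device 1 decodes using the signs of the broadcast values and its remembered signs $-s$. It runs the curator's mechanism and sends the index of $\hat w$ by repetition. If the protocol stops early, the output is a fixed point of $\mathcal G$.

*3) Privacy and accuracy.* The key phase does not depend on the data. Given its transcript, every possible vector of encrypted signs has $1+o(1)$ times its uniform probability. Hence the transcript through the encryption phase is purely $o(1)$-DP.

Condition on such a transcript for which the protocol has not stopped. Consider the configuration in which all used key pairs are opposite and all received signs are correct. Its prior probability is bounded away from zero, and it has the largest likelihood. Configurations with an equal key pair have total prior probability $o(1)$. Those with an incorrect received sign have relative likelihood at most $e^{-A^2}$. Thus device 1 holds the correct strings with conditional probability $1-o(1)$.

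The curator's output probabilities have a positive lower bound, since there are finitely many strings and outputs. The conditional output probabilities are therefore $1+o(1)$ times the curator's. The whole transcript is purely $(\sqrt\rho+o(1))$-DP, and hence $\rho$-zCDP for large $A$.

Finally, the probabilities of stopping and of a decoding error can be made arbitrarily small, while the gap on $\mathcal G$ is at most $\frac L2\operatorname{diam}(\mathcal B)^2$. The expected gap is thus arbitrarily close to the curator's. ∎
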